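# Exact conditions for efficient linear prediction with an incorrect spectral density at regular, random and arbitrary sites

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a stationary field on a bounded Lipschitz region of $\mathbb R^d$ have a spectral density $f_0$ of Matérn order with smoothness $\nu$, and let it be predicted from point values using another density $f_1$. Both densities satisfy a mild regularity condition, and efficiency is measured uniformly over linear predictands. Convergence of $g=f_1/f_0$ to a positive constant is known to give asymptotic efficiency. We determine what is actually needed, for every $d$ and $\nu$. Efficiency on all quasi-uniform designs is equivalent to slow variation of $g$. Among slowly varying ratios, efficiency at independent random sites holds exactly when $g$ is asymptotically constant on the frequency bands $[t,2t]$, $[t,t\log t]$ or $[t,t^2]$, according to $d$ and $\nu$. The exception is $d=1$ with integer $\nu$, where the condition is one of vanishing mean oscillation. Exact conditions for efficiency along every dense sequence are also obtained. As an application, an error $\delta_n\to0$ in the smoothness is harmless at $n$ random sites if and only if $\delta_nW_n\to0$, where $W_n$ is $1$, $\log\log n$ or $\log n$, according to $d$ and $\nu$.

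*AMS subject classifications.* Primary 62M20; secondary 60G60, 46E35.

*Key words and phrases.* Kriging, fixed-domain asymptotics, random design, slow variation, Matérn model.

## 1. Introduction

Let $z(\cdot)$ be a zero-mean, weakly stationary random field with spectral density $f_0$. It is observed without error at finitely many sites in $R$, the closure of a bounded Lipschitz domain in $\mathbb R^d$. Best linear predictors are computed as though the spectral density were $f_1$. Which errors in $f_1$ become harmless as the sites fill $R$?

Stein (1988, 1990a) proved that the predictions are asymptotically efficient when the two Gaussian measures are equivalent. Stein (1990b) bounded the largest relative loss, over all predictands, by the part of the entropy distance between the measures that the data have not yet captured. He obtained rates in one dimension, and found that the reported mean square error can be much more sensitive to the model than the predictor is. Stein (1993) showed that, for a broad class of $f_0$, it suffices that $f_1/f_0$ tend to a positive constant; Stein (1999) gave further rates. Wang, Tuo and Wu (2020) and Tuo and Wang (2020) treat an incorrect smoothness, but they study orders of absolute error rather than relative efficiency.

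The closest earlier work is Kirchner and Bolin (2022). They showed that efficiency is equivalent to the two models having equivalent norms and differing, up to scale, by a compact operator. Their necessity statement requires efficiency for all consistent sequences of observed *linear functionals*. It does not say what is needed when the data are point values, or when the sites are of a particular kind.

We answer these questions for fields of Matérn order. Write $\langle\lambda\rangle=(1+|\lambda|^2)^{1/2}$, and assume throughout that

$$f_0(\lambda)\asymp\langle\lambda\rangle^{-2s},\qquad s=\nu+d/2,\quad \nu>0 .$$

Call a positive continuous function $w$ *regular* if

$$w(\lambda+\eta)\le C\langle\eta\rangle^{C}w(\lambda),\qquad \lim_{|\lambda|\to\infty}\frac{w(\lambda+\eta)}{w(\lambda)}=1, \tag{1.1}$$

the limit being uniform for bounded $\eta$. The second requirement is the one used by Stein (2011) for the screening effect. Products and real powers of regular functions are regular. We assume that $f_0$ and $f_1$ are regular, as Matérn densities are, and put $g=f_1/f_0$. The ratio $g$ need not be bounded above or below.

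The answer depends on the design, the dimension and the smoothness. For example, let $f_1(\lambda)=f_0(\lambda)\log(e+|\lambda|)$.

- On quasi-uniform designs, the predictions are always asymptotically efficient.
- At independent random sites, they are efficient exactly when $\nu<1$, or $d=1$ and $\nu$ is not an integer.
- Along every dense sequence, they are efficient exactly when $d=2$ and $\nu<1/2$, or $d=1$ and $\nu$ is not an integer.

Section 2 expresses the loss as an angle between subspaces. Section 3 states the main results. Sufficiency is proved in Section 4 and necessity in Section 5. Section 6 determines how accurately the smoothness must be known.

## 2. General results

Let $X\subset R$ be a finite design, and let $h$ be a finite linear combination of values of $z$ in $R$. Let $e_i$ be the error of the best linear predictor of $h$ from $X$ computed under $f_i$. With the criterion of Stein (1990b), put

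$$a(X)=\sup_h\frac{E_0(e_1-e_0)^2}{E_0e_0^2},\qquad \sigma(X)=\Big\{\frac{a(X)}{1+a(X)}\Big\}^{1/2},$$

where $0/0=0$, and $\sigma=1$ if $a=\infty$. Thus $1+a(X)$ is the largest ratio of actual to optimal mean square error. Designs $X_n$ are called *efficient* if $a(X_n)\to0$.

Identify $\sum c_iz(x_i)$ with the measure $\sum c_i\delta_{x_i}$, and let $V_X$ be the space of finitely supported measures on $X$. Write $w(D)$ for the Fourier multiplier with symbol $w$, and abbreviate $g(D)\mu$ to $g\mu$. Define

$$\|y\|=\|f_0^{1/2}(D)y\|_2,\qquad \|v\|_*=\|f_0^{-1/2}(D)v\|_2 .$$

These are equivalent to the Sobolev norms of $H^{-s}$ and $H^s$, and are dual under the $L^2$ pairing $\langle y,v\rangle$. Up to a constant factor, covariances under $f_0$ and $f_1$ are $(\mu,\zeta)$ and $(g\mu,\zeta)$, where $(\cdot,\cdot)$ is the inner product of $\|\cdot\|$.

Let $H_R$ be the closure of $V_R$, let $\Pi$ be the orthogonal projection onto $H_R$, and let $N_X=\{v\in H^s:v=0\text{ on }X\}$. The predictor under $f_i$ is denoted by $\pi_i$. Complex coefficients may be used without changing $a(X)$. In this section we assume

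$$\int g^2f_0<\infty, \tag{2.1}$$

so that $x\mapsto g\delta_x$ is continuous into $H^{-s}$. Section 5.1 shows that (2.1) is necessary for efficiency.

**Lemma 1.** *We have*

$$\sigma(X)=\max_{0\ne\mu\in V_X}\frac{\operatorname{dist}(\Pi g\mu,V_X)}{\|\Pi g\mu\|}\le\sigma_\infty(X):=\sup_{\mu\in V_X,\ v\in N_X}\frac{|\langle g\mu,v\rangle|}{\|g\mu\|\,\|v\|_*}.$$

*The quantity $\sigma_\infty$ is the value of $\sigma$ when predictands in all of $\mathbb R^d$ are allowed.*

**Proof.** Since $(g\mu,\mu)>0$, the projection $\pi_0$ maps $\Pi gV_X$ bijectively onto $V_X$. Hence $\Pi gV_X$ is the graph of an operator $A:V_X\to H_R\ominus V_X$. For $e\in H_R\ominus V_X$, the error $e-\pi_1e$ is orthogonal to this graph, which gives $\pi_1e=A^*e$. As $\pi_1h-\pi_0h=\pi_1(h-\pi_0h)$, we get $a(X)=\|A\|^2$. The displayed maximum is $\|A\|/(1+\|A\|^2)^{1/2}$. For $R=\mathbb R^d$, duality identifies it with $\sigma_\infty$. Enlarging the class of predictands can only increase the loss. □

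The *fill distance* of $X$ is $\rho=\max_{x\in R}\operatorname{dist}(x,X)$. The next lemma allows low frequencies to be altered.

**Lemma 2.** *Let $\tilde f$ be a positive continuous spectral density equal to $f_1$ outside a ball $B$. Suppose the fill distance of $X_n$ tends to zero, and the loss from using $\tilde f$, over predictands in all of $\mathbb R^d$, is at most $\alpha<\infty$ for large $n$. Then $\limsup a(X_n)\le\alpha$.*

**Proof.** The predictors $\tilde\pi_n$ under $\tilde f$ have norm at most $(1+\alpha)^{1/2}$ on $H^{-s}$. They therefore converge strongly to the identity on $H_R$. Take unit vectors $h_n\in H_R\ominus V_{X_n}$, and put $y_n=h_n-\tilde\pi_nh_n$.

A weak limit point $y$ of $y_n$ is orthogonal to $(\tilde f/f_0)(D)\delta_x$ for every $x\in R$. Thus $\tilde\pi_ny=0$ for all $n$, and $y=0$. Evaluation of the Fourier transform at $\lambda\in B$ is a uniformly bounded functional on $H_R$. Hence $\hat y_n\to0$ in $L^2(B)$.

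Let $\zeta_n=\pi_1h_n-\tilde\pi_nh_n=\pi_1y_n$. The normal equations give

$$\int|\hat\zeta_n|^2f_1=\int_B\hat y_n\overline{\hat\zeta_n}\,(f_1-\tilde f),$$

so $\hat\zeta_n\to0$ in $L^2(B)$. They also give $\zeta_n=\tilde\pi_nh_n'$, where $\hat h_n'=(\hat y_n-\hat\zeta_n)(f_1-\tilde f)/\tilde f$. Therefore $\|\zeta_n\|\to0$, and $\|\pi_1h_n\|\le\alpha^{1/2}+o(1)$. □

For lower bounds, the projection $\Pi$ can be ignored at high frequencies.

**Lemma 3.** *Let $\mu_n\in V_{X_n}$ be supported in a fixed compact subset of the interior of $R$. Suppose $\|g\mu_n\|\le1$ and $\int_{|\lambda|\le T}|\hat\mu_n|^2g^2f_0\to0$ for each $T$. If $v_n\in N_{X_n}$ and $\|v_n\|_*\le1$, then*

$$\sigma(X_n)\ge|\langle g\mu_n,v_n\rangle|-o(1).$$

*The ratio $g$ may depend on $n$, provided it satisfies (1.1) uniformly.*

**Proof.** Take $\chi$ smooth, supported in the interior of $R$, and equal to one near the compact set. For regular $w$, the operator $w(D)\chi w(D)^{-1}-\chi$ has Fourier kernel proportional to

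$$\{w(\lambda)/w(\lambda')-1\}\hat\chi(\lambda-\lambda').$$

This is bounded by $C\langle\lambda-\lambda'\rangle^{-d-1}$, and $C$ can be replaced by $o(1)$ as $|\lambda'|\to\infty$. By Schur's test, the operator sends $u_n=f_0^{1/2}(D)g\mu_n$ to a null sequence in $L^2$.

Taking $w=gf_0^{1/2}$ gives $u_n-\chi u_n\to0$. Taking $w=f_0^{1/2}$ then gives $\|g\mu_n-\chi g\mu_n\|\to0$. Mollification and Riemann sums show that $\chi g\mu_n\in H_R$. So $\|\Pi g\mu_n-g\mu_n\|\to0$, and Lemma 1 applies. □

## 3. Conditions for efficiency

### 3.1. Main results

Say that $g$ is *asymptotically constant on $[t,u(t)]$* if

$$\sup\{|g(\lambda)/g(\lambda')-1|:\ t\le|\lambda|,|\lambda'|\le u(t)\}\to0\qquad(t\to\infty).$$

We use four increasingly strong conditions of this kind:

$$\text{(S)}\ \ u=2t,\qquad \text{(L)}\ \ u=t\log t,\qquad \text{(P)}\ \ u=t^2,\qquad \text{(C)}\ \ u=\infty .$$

Condition (S) is slow variation, and (C) is convergence to a finite positive limit.

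Let $\mathbf u_1,\dots,\mathbf u_d$ be the coordinate vectors, and put $g_j=g(2^j\mathbf u_1)$. For an interval $I$ of integers, let $\bar g_I$ be the mean of $g_j$ over $I$, and define

$$\Theta(I)^2=\sum_{j\in I}(g_j-\bar g_I)^2\Big/\sum_{j\in I}g_j^2 .$$

Two further conditions are analogues of the vanishing mean oscillation of Sarason (1975).

- (M): (S) holds, and $\Theta([i,j])\to0$ as $i\to\infty$, uniformly in $j\ge i$.
- (M′): the same, uniformly in $i\le j\le2i$.

| Case | Dimension and smoothness | Random sites | Every dense sequence |
|---|---|---|---|
| 1 | $d=1$, $\nu\notin\mathbb N$; or $d=2$, $\nu<1/2$ | (S) | (S) |
| 2 | $d=1$, $\nu\in\mathbb N$ | (M′) | (M) |
| 3 | $d=2$, $\nu=1/2$ | (L) | (P) |
| 4 | $d=2$, $1/2<\nu<1$; or $d\ge3$, $\nu<1$ | (L) | (C) |
| 5 | $d\ge2$, $\nu\ge1$ | (P) | (C) |

Let $q$ be the smallest distance between sites. Designs are *quasi-uniform* if $\rho\to0$ and $\rho/q$ is bounded.

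**Theorem 1.** *Every quasi-uniform sequence of designs is efficient if and only if (S) holds.*

**Theorem 2.** *Suppose (S) holds. Let $X_n=\{x_1,\dots,x_n\}$, where the sites are independent with a common density bounded away from $0$ and $\infty$ on $R$. The following are equivalent:*

1. *$a(X_n)\to0$ almost surely;*
2. *$a(X_n)\to0$ in probability;*
3. *$g$ satisfies the condition in the column "Random sites."*

**Theorem 3.** *We have $a(\{x_1,\dots,x_n\})\to0$ for every dense sequence in $R$ if and only if $g$ satisfies the condition in the last column. In that event all designs with fill distance tending to zero are efficient, whether nested or not.*

A ratio with tail $\exp(\log|\lambda|/\log\log|\lambda|)$ satisfies (S) but not (L). The tail $\log|\lambda|$ satisfies (L) but neither (P) nor (M′). The tail $\log\log|\lambda|$ satisfies (P) and (M) but not (C). In particular, when the truth is the exponential covariance in the plane (case 3), the three classes of designs require three different conditions.

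Two limits of these statements should be noted. Theorem 2 classifies the models that are efficient on quasi-uniform designs; we do not prove that efficiency at random sites alone forces (S). Also, the necessity statements concern the supremum over predictands. They do not assert inefficiency at a prescribed point.

Given (S), conditions (L) and (P) say that $g_j/g_i\to1$ on the windows $0\le j-i\le\log i$ and $0\le j-i\le i$, respectively. These window lengths can be multiplied by any positive constant, by chaining a bounded number of windows. The same holds for (M′). Indeed, $\Theta(I)\to0$ means that $g_j/\bar g_I\to1$ in mean square on $I$. So the means over two windows that overlap in a fixed fraction of each have ratio tending to one.

### 3.2. General approach

The following picture motivates the proofs. A high-order difference over closely spaced collinear sites measures only high frequencies. Move its central site slightly off the line, and it also contains a small multiple of the transverse derivative. If $\nu>1$, that derivative is governed by much lower frequencies. The predictor must apportion one observed sum between two distant frequency bands, and it does so according to $g$.

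If $\nu<1$, the derivative must first be averaged along a hyperplane, which works when $s\ge3/2$. This takes many sites, and a random sample contains prescribed patterns of only about $\log n$ sites. That is the source of condition (L).

We measure each scale separately. Fix an integer $p>s$, put $r_j=2^{-j}$ for $j\ge0$, and define

$$\|w\|_{(j)}=\sum_{l\le p}r_j^{\,l-s}\|\nabla^lw\|_2,\qquad m_j(\mu)=\sup_w\frac{|\langle\mu,w\rangle|}{\|w\|_{(j)}} .$$

The first norm is equivalent to the one with Fourier weight $b_j(\lambda)=2^{js}(1+4^{-j}|\lambda|^2)^{p/2}$. With $i(\lambda)=\lfloor\log_2\langle\lambda\rangle\rfloor$ and $\kappa_0=\min(s,p-s)$,

$$\langle\lambda\rangle^s\lesssim2^{-\kappa_0|i(\lambda)-j|}\,b_j(\lambda), \tag{3.1}$$

and the reverse inequality holds for $j=i(\lambda)$.

Iterating (S) gives, for every $\kappa>0$, the Potter bound [see Bingham, Goldie and Teugels (1987)]

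$$\max\{g(\lambda)/g_j,\ g_j/g(\lambda)\}\le C\,2^{\kappa|i(\lambda)-j|}. \tag{3.2}$$

Whenever (3.2) holds with $\kappa$ small, so does (2.1), and summing (3.1) over $j$ gives

$$\|g\mu\|^2\asymp\sum_jg_j^2m_j(\mu)^2 . \tag{3.3}$$

## 4. Upper bounds

Call $g$ *$\delta$-flat* if $|\log\{g(\lambda)/g_j\}|\le\delta$ whenever $2^{j-1}\le|\lambda|\le2^{j+1}$ and $j\ge1$, and also whenever $|\lambda|\le2$ and $j=0$. For small $\delta$ this implies (3.2) with small $\kappa$.

For a design with small fill distance, let $j_*$ be the largest $j$ with $r_j\ge C_R\,\rho$, where $C_R\ge2$ is fixed below. Let $j^*$ be the smallest $j\ge j_*$ with $r_j\le q$. Let $N$ be the largest number of sites in a dyadic cube of side $r_{j_*}$. Finally, put

$$\operatorname{osc}(W)=\sup\{|\log(g_j/g_i)|:\ j_*\le i\le j\le i+W+1\}.$$

**Proposition 1.** *Let $g$ be $\delta$-flat, with $\delta$ and $\rho$ sufficiently small. With constants depending only on $f_0$ and $R$:*

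(a) *$\sigma_\infty(X)\lesssim\delta+\operatorname{osc}(j^*-j_*)$.*

(b) *If $\nu<1$, then $\sigma_\infty(X)\lesssim\delta+\operatorname{osc}(\lceil(1-\nu)^{-1}\log_2N\rceil)$.*

(c) *In case 1, $\sigma_\infty(X)\lesssim\delta$, with no restriction on $\rho$.*

(d) *In case 2, $\sigma_\infty(X)\lesssim\delta+\sup\{\Theta(I):I\subset[j_*,j^*+1]\}$.*

(e) *In case 3, $\sigma_\infty(X)\lesssim\delta+\sup_{1\le i\le j\le2i}|\log(g_j/g_i)|$.*

The proof occupies Sections 4.1–4.4. Since $\sigma_\infty\le1$, we may assume that the right sides are small. The summation by parts below is in the spirit of the commutator estimates of Rochberg and Weiss (1983). The main work is to make it uniform over designs.

### 4.1. Local estimates

Put $k=\lceil\nu\rceil$ and $p=\max(k,\lfloor s\rfloor)+1$. Fix real $\mu\in V_X$ and $v\in N_X$, and write $m_j=m_j(\mu)$.

Let $S_j=\psi(2^{-j}D)$, where $\psi$ is smooth and radially nonincreasing, equal to one for $|\lambda|\le1$ and to zero for $|\lambda|\ge2$. Put

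$$\Delta_0=S_0,\qquad\Delta_j=S_j-S_{j-1},\qquad d_j=2^{js}\|\Delta_jv\|_2,\qquad \Phi_j=\langle\mu,S_jv\rangle .$$

The symbol $D_j$ stands for $\sum_i2^{-\kappa'|i-j|}d_i$, where $\kappa'>0$ depends only on $d$ and $\nu$ and may decrease from line to line. By (3.3) and Young's inequality,

$$\sum_jD_j^2\lesssim\|v\|_*^2,\qquad\sum_jg_jm_jD_j\lesssim\|g\mu\|\,\|v\|_* . \tag{4.1}$$

Suppose $|\log(\gamma_j/g_j)|\le\omega\le1$ for all $j$. The symbol of $\sum\gamma_j\Delta_j$ is then $g\{1+O(\delta+\omega)\}$. Since $v$ vanishes on $X$, we have $\Phi_j=O(r_j^\nu)$ for fixed $\mu$ and $v$. Summation by parts therefore gives

$$|\langle g\mu,v\rangle|\lesssim(\delta+\omega)\|g\mu\|\,\|v\|_*+\Big|\sum_j(\gamma_j-\gamma_{j+1})\Phi_j\Big| . \tag{4.2}$$

To estimate $\Phi_j$, write $r=r_j$, $u=S_jv$ and $K=k+3d$. Define

$$|U|_y=\max_{l\le p}\ r^l\sup_{B(y,Kr)}|\nabla^lU|,\qquad \tau(y)=\sup_{B(y,Kr)}\Big\{\sum_{l<k}r^l|\nabla^l(u-v)|+r^p|\nabla^pu|\Big\}.$$

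Call a set $Y$ *sparse* if each ball of radius $r$ contains a bounded number of its points. For such $Y$, Sobolev embedding on balls of radius $2^{-\max(i,j)}$ and Bernstein's inequality give

$$\sum_{y\in Y}\sup_{B(y,Kr)}|\nabla^l\Delta_iv|^2\lesssim2^{d\max(i,j)}\,2^{2i(l-s)}d_i^2 . \tag{4.3}$$

Use this for $i>j$ with $l\le k-1<\nu$, and for $i\le j$ with $l=p>s$. It follows that

$$r^{-\nu}\Big(\sum_{y\in Y}\tau(y)^2\Big)^{1/2}\lesssim D_j . \tag{4.4}$$

Take a maximal $r/4$-separated set $Y\subset X$. Choose smooth $\chi_y$ supported in $B(y,r/2)$, with $|\chi_y|_y\lesssim1$ and $\sum\chi_y=1$ on $X$. For any smooth functions $u_y$, the definition of $m_j$ gives

$$\Big|\Big\langle\mu,\sum_y\chi_yu_y\Big\rangle\Big|\lesssim m_j\,r^{-\nu}\Big(\sum_y|u_y|_y^2\Big)^{1/2}. \tag{4.5}$$

The left side is $|\Phi_j|$ if each $u_y$ agrees with $u$ on $X\cap B(y,r/2)$.

### 4.2. Proof of (a) and (b)

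Let $j\le j_*$ and $y\in R$. The set $R\cap B(y,r)$ contains a ball of radius $cr$. Choose $C_R$ large. Markov's inequality then shows that a polynomial of degree less than $p$ is bounded on $B(y,Kr)$ by a constant times its maximum on $X\cap B(y,r)$. This is the norming set argument of Jetter, Stöckler and Ward (1999).

Apply it to the Taylor polynomial of $u$ at $y$. Since $|u|=|u-v|\le\tau(y)$ at these sites,

$$|u|_y\lesssim\tau(y)\qquad(j\le j_*). \tag{4.6}$$

Thus $|\Phi_j|\lesssim m_jD_j$ for $j\le j_*$. The same bound holds for $j\ge j^*$, on taking $u_y$ to be the constant $u(y)$. Also $|\Phi_i-\Phi_{i-1}|\lesssim m_id_i$. With $W=j^*-j_*$, we therefore have

$$|\Phi_J|\lesssim\sum_{i=\max(j_*,J-W)}^{J}m_iD_i\qquad(J\ge j_*). \tag{4.7}$$

Divide $[j_*,\infty)$ into blocks of $W+1$ integers. On each block, let $\gamma_j$ be the value of $g_j$ at the left endpoint. Below $j_*$, let $\gamma_j=g_j$. Then (4.1), (4.2) and (4.7) give $\sigma_\infty\lesssim\delta+\operatorname{osc}(W)$, which is (a).

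For (b) it suffices to prove (4.7) with $W=\lceil\alpha^{-1}\log_2N\rceil$, where $\alpha=1-\nu$. The idea is to separate high from low frequencies at a scale that depends on position.

Say that a dyadic cube of side $r_i$ has level $i$. Among covers of $X$ by disjoint dyadic cubes with levels in $[j_*,J]$, choose one that minimizes $\sum(\text{side})^\alpha$. It has two properties.

- Every cube has level at least $J-W$. A larger one could be replaced, at lower cost, by at most $N$ cubes of level $J$.
- For $j_*\le i'\le i$, a dyadic cube of level $i'$ contains at most $2^{\alpha(i-i')}$ cubes of the cover of level $i$. Otherwise it could replace them at lower cost.

For each cube $Q$ of the cover, take a site $y_Q\in Q$. Take also a cutoff $0\le\chi_Q\le1$, scaled to $Q$, equal to one on $Q$ and supported in $2Q$. As in Harvey and Polking (1970), put

$$\Psi_i=1-\prod_{\text{level}(Q)\le i}(1-\chi_Q).$$

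The supports have bounded overlap at each level, so $|\nabla^l\Psi_i|\lesssim2^{il}$. Since $\Psi_J=1$ on $X$,

$$S_Jv=\sum_{i=\max(j_*,J-W)}^J\big\{(\Psi_i-\Psi_{i-1})S_iv+\Psi_{i-1}\Delta_iv\big\}\quad\text{on }X .$$

The second term has $\|\cdot\|_{(i)}$ norm $O(d_i)$. The first has norm at most $Cr_i^{-\nu}(\sum_Q|S_iv|_{y_Q}^2)^{1/2}$, where the sum and the local norms are at level $i$.

The values $S_iv(y_Q)$ are controlled by (4.4). For derivatives of order $l\ge1$, write

$$S_iv=S_{j_*}v+\sum_{j_*<i'\le i}\Delta_{i'}v .$$

By the second property of the cover and (4.3) at level $i'$, the term $\Delta_{i'}v$ contributes at most

$$C\,2^{-(i-i')(l-\nu-\alpha/2)}d_{i'}\le C\,2^{-(i-i')\alpha/2}d_{i'} .$$

By the same property, (4.6) and (4.4), the term $S_{j_*}v$ contributes at most $C2^{-(i-j_*)\alpha/2}D_{j_*}$. The total is $O(D_i)$. This proves (4.7), and hence (b).

### 4.3. The plane

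Let $d=2$ and $\nu\le1/2$, so that $p=2$. We use a variation estimate going back to Peetre (1976). Estimates of this kind also underlie the threshold $3/2$ for composition operators on Sobolev spaces [Bourdaud and Meyer (1991)].

**Lemma 4.** *Let $U=\sum_{i\le j}U_i$, where $U_i\in L^2(\mathbb R)$ is real and has spectrum in $[-2^{i+1},2^{i+1}]$. For any distinct zeros $t_1,\dots,t_L$ of $U$,*

$$\Big(\sum_lU'(t_l)^2\Big)^{1/2}\lesssim\sum_{i\le j}2^{3i/2}\|U_i\|_2 .$$

**Proof.** Order the zeros. By Rolle's theorem and decay at infinity, there are disjoint intervals $[t_l,t_l']$ with $U'(t_l')=0$. For $F=U_i'$,

$$\sum_l|F(t_l)-F(t_l')|^2\lesssim2^i\|F\|_2^2+2^{-i}\|F'\|_2^2\lesssim2^{3i}\|U_i\|_2^2 .$$

For the first inequality, use Cauchy–Schwarz on the intervals shorter than $2^{-i}$. On the others, use Sobolev's inequality on a subinterval of length $2^{-i}$ at each end. Minkowski's inequality finishes the proof. □

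In (4.5) take $u_y=u$, so that $|u|_y\lesssim\tau(y)+r|\nabla u(y)|$. Consider those $y=(y_1,y_2)\in Y$ for which

$$|\partial_1u(y)|\ge\max\{|\partial_2u(y)|,\ C\tau(y)/r\},$$

with $C$ large. If $|x_2-y_2|\le r$, Taylor's formula shows that $u(\cdot,x_2)$ changes sign on $[y_1-2r,y_1+2r]$. At the resulting zero, $|\partial_1u|\ge|\partial_1u(y)|/2$. Each zero arises from a bounded number of points $y$.

Apply Lemma 4 on each horizontal line, square, and integrate over $x_2$. Minkowski's inequality gives

$$r\sum_y|\partial_1u(y)|^2\lesssim\Big(\sum_{i\le j}2^{3i/2}\|\Delta_iv\|_2\Big)^2,$$

the sum being over the points just selected. Do the same with the coordinates exchanged. The remaining $y$ satisfy $r|\nabla u(y)|\lesssim\tau(y)$. Hence

$$|\Phi_j|\lesssim m_j\Big\{D_j+\sum_{i\le j}2^{-(j-i)(1/2-\nu)}d_i\Big\}. \tag{4.8}$$

For $\nu<1/2$ this is $O(m_jD_j)$. Taking $\gamma_j=g_j$ in (4.2) proves the planar part of (c).

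For $\nu=1/2$, let $\omega$ be the supremum in (e). Let $\log\gamma_j$ interpolate $\log g_j$ linearly between $j=0,1,2,4,\dots$. Then

$$|\log(\gamma_j/g_j)|\le2\omega,\qquad|\gamma_j-\gamma_{j+1}|\lesssim(\delta+\omega)g_j/(j+1).$$

Now (4.2), (4.8) and Hardy's inequality $\sum_j\{(j+1)^{-1}\sum_{i\le j}d_i\}^2\le4\sum d_i^2$ prove (e).

### 4.4. The line

Here $p=k+1$. At level $j$, split $X$ into *clusters* by cutting at the gaps longer than $r$. Call a cluster $\Gamma$ *tight* if it has at least $k+1$ sites and diameter at most $r$. The levels at which a given set $\Gamma$ is a tight cluster form an interval $I_\Gamma=[j_0,j_1]$.

For each such $\Gamma$, fix sites $t_0<\dots<t_k$ in it that include both of its endpoints. With square brackets denoting divided differences, put

$$P_\Gamma(x)=\prod_{l=1}^k(x-t_l),\qquad A_\Gamma=\sum_{x\in\Gamma}\mu(\{x\})P_\Gamma(x),\qquad B_{j,\Gamma}=(S_jv)[t_0,\dots,t_k].$$

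Set $B_{j,\Gamma}=0$ for $j\notin I_\Gamma$.

We have $u=u-v$ on $X$. So a divided difference of $u$ of order $l<k$, on sites in $B(y,Kr)$, is $O(r^{-l}\tau(y))$. The same is true for $l=k$ if the sites span at least $r/2$. For $y\in Y$ lying in the cluster $\Gamma$, choose $u_y$ as follows.

- If $\Gamma$ has at most $k$ sites, take the polynomial interpolating $u$ on $\Gamma$.
- If it has more sites and is not tight, take $u_y=u$. It then contains $k+1$ sites in $B(y,Kr)$ that span at least $r/2$.
- If it is tight, take $u_y=u-B_{j,\Gamma}P_\Gamma$. This agrees with $u$ at $t_1,\dots,t_k$ and has zero divided difference on $t_0,\dots,t_k$.

In each case, Newton's interpolation formula and the bound on $u^{(k+1)}$ give $|u_y|_y\lesssim\tau(y)$. Therefore

$$\Phi_j=\sum_\Gamma A_\Gamma B_{j,\Gamma}+O(m_jD_j). \tag{4.9}$$

Apply (4.5) again, with $u_y$ an arbitrary multiple of $P_\Gamma$ on each tight cluster and zero elsewhere. By duality,

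$$\sum_{\Gamma:\,j\in I_\Gamma}A_\Gamma^2\lesssim2^{-2j(k-\nu)}m_j^2 . \tag{4.10}$$

We claim that the increments $\beta_{j,\Gamma}=B_{j,\Gamma}-B_{j-1,\Gamma}$ satisfy

$$\sum_\Gamma\beta_{j,\Gamma}^2\lesssim2^{2j(k-\nu)}D_j^2 . \tag{4.11}$$

There are three kinds of nonzero terms.

- If $j_0<j\le j_1$, or $j=j_0=0$, the increment is a $k$th divided difference of $\Delta_jv$, and (4.3) applies.
- If $j=j_1+1$, the diameter of $\Gamma$ exceeds $r_{j_1}/2$. The divided difference bound and (4.4) apply at level $j_1$.
- If $j=j_0\ge1$, some site $t'$ lies at distance between $r$ and $2r$ from $\Gamma$. Then $u[t',t_1,\dots,t_k]=O(r^{-k}\tau(t_0))$. This differs from $B_{j,\Gamma}$ by at most $Cr\sup|u^{(k+1)}|\lesssim r^{-k}\tau(t_0)$, the supremum being over $B(t_0,Kr)$. So (4.4) applies again.

This proves (4.11). If $\nu<k$, sum it over the levels up to $j$ by Minkowski's inequality. With (4.9) and (4.10), this gives $|\Phi_j|\lesssim m_jD_j$ and completes (c).

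If $\nu=k$, put $I=[j_0,j_1+1]$. The increments sum to zero, so

$$\sum_j(g_j-g_{j+1})B_{j,\Gamma}=\sum_{j\in I}(g_j-\bar g_I)\beta_{j,\Gamma}.$$

Multiply by $A_\Gamma$ and sum over $\Gamma$. By Cauchy–Schwarz, (4.10) and (4.11), the result is at most

$$C\sup_\Gamma\Theta(I)\Big(\sum_\Gamma A_\Gamma^2\sum_{j\in I_\Gamma}g_j^2\Big)^{1/2}\Big(\sum_jD_j^2\Big)^{1/2}\lesssim\sup_\Gamma\Theta(I)\,\|g\mu\|\,\|v\|_* .$$

If $\Gamma=X$, then $I$ has bounded length and $\Theta(I)\lesssim\delta$. Otherwise $I\subset[j_*,j^*+1]$. This proves (d) and completes Proposition 1. □

### 4.5. Sufficiency in Theorems 1–3

Assume (S) and fix a small $\delta$. Choose $J$ large. Let $\tilde g$ equal $g_J$ for $|\lambda|\le2^J$ and $g$ for $|\lambda|\ge2^{J+1}$, with a continuous convex interpolation between. Then $\tilde g$ is $\delta$-flat and $\tilde g_j=g_{\max(j,J)}$. By Lemma 2, it suffices to show that $\limsup\sigma_\infty(X_n)\lesssim\delta$ for $\tilde g$.

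For quasi-uniform designs, $j^*-j_*$ is bounded, and (a) applies. For arbitrary designs with $\rho\to0$, use (c), (d) and (e) in cases 1, 2 and 3, and use (a) in cases 4 and 5. In case 3, condition (P) makes the supremum in (e) at most $\delta$ when $J$ is large.

For random sites, union bounds, Chernoff's inequality and the Borel–Cantelli lemma show that almost surely, for large $n$,

$$n^{-1/d}\lesssim\rho\lesssim(n^{-1}\log n)^{1/d},\qquad q\ge n^{-4/d},\qquad N\lesssim\log n. \tag{4.12}$$

Thus $j_*\asymp\log n$, $j^*\lesssim j_*$ and $\log N\lesssim\log j_*$. Use (c) in case 1, (d) in case 2, (b) in cases 3 and 4, and (a) in case 5. □

## 5. Lower bounds

We shall use the following observation. Suppose $c>0$, and every finite $F\subset R$ is contained in a design with $\sigma\ge c$. Then some dense sequence is inefficient. To construct it, alternately add such a design and the next term of a fixed dense sequence.

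### 5.1. Lattices

Suppose first that $a(X)<\infty$ for a design containing an interior point $x_0$. Then $h\mapsto E_1\{hz(x_0)\}=E_1\{(\pi_1h)z(x_0)\}$ is bounded on $V_R$. So the presumed covariance function $K_1$ agrees near the origin with an element of $H^s$. Multiply it by a nonzero smooth $\chi$ with small support and $\hat\chi\ge0$. Since $\hat\chi*f_1\gtrsim f_1$ by (1.1), we obtain (2.1). Thus (2.1) may be assumed in proving necessity.

If (S) fails, there are $t\to\infty$ and points $\lambda_t$, with $t/2\le|\lambda_t|\le2t$, such that $\log\{g(\lambda_t)/g(5t\mathbf u_1)\}$ stays away from zero. Let $\Xi$ be a rotated and translated cubic lattice having $\lambda_t$ and $5t\mathbf u_1$ as neighboring points. Its spacing is between $3t$ and $7t$, and all its points have norm at least $t/2$. Let $\mathcal L$ be the lattice of those $x$ at which $e^{i\xi\cdot x}$ is the same for all $\xi\in\Xi$.

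Fix a ball $B$ in the interior of $R$, and $\varphi\in C_c^\infty(B)$ with $\|\varphi\|_2=1$. Put $U(c)=\varphi(x)\sum_{\xi\in\Xi}c_\xi e^{i\xi\cdot x}$. For regular $w$, with $|\cdot|$ the $\ell^2$ norm,

$$\|w(D)U(c)-U(wc)\|_2=o(|wc|),\qquad\langle U(c),U(c')\rangle=\sum c_\xi\overline{c'_\xi}+o(|c||c'|). \tag{5.1}$$

The first relation follows by Cauchy–Schwarz from the bound

$$|w(\xi+\eta)/w(\xi)-1|\,|\hat\varphi(\eta)|\le o(1)\langle\eta\rangle^{-d-1},$$

which is uniform in $\xi\in\Xi$. The second follows from Schur's test and the rapid decay of the transform of $|\varphi|^2$. Moreover, the transform of $U(c)/|c|$ tends to zero on bounded sets.

Give $\Xi$ the probability distribution proportional to $f_0$, and write $\mathbb E$ and $\operatorname{Var}$ for its moments. They are finite for $g$, by (1.1) and (2.1). By Poisson summation, $\mu=U(1)$ is a measure on $\mathcal L\cap B$. The function $v=U(f_0(g-\mathbb Eg))$ vanishes on $\mathcal L$, since its coefficients sum to zero. If $X\cap B=\mathcal L\cap B$, Lemma 3 and (5.1) give

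$$\sigma(X)\ge(\operatorname{Var}g/\mathbb Eg^2)^{1/2}-o(1).$$

The points $\lambda_t$ and $5t\mathbf u_1$ have probabilities bounded below, because $2s>d$. Hence $\liminf\sigma(X)\ge c>0$, with $c$ independent of $B$.

The designs $\mathcal L\cap R$ are quasi-uniform, so Theorem 1 follows. Taking $B$ disjoint from a given finite set shows that (S) is also necessary in Theorem 3.

### 5.2. Local patterns

Assume (S) from now on. For integers $j_0<j_1$, put $r=2^{-j_0}$, $\eta=2^{-j_1}$ and $\Lambda=r/\eta$. Define $m$ and $T=T(j_0,j_1)$ in one of two ways.

(i) If $d=1$ and $\nu=k\in\mathbb N$, let $m=0$ and $T=\Theta([j_0,j_1])$.

(ii) If $d\ge2$, choose $m\in\{0,d-1\}$ such that $\vartheta=m+2\nu-2\ge0$, and let

$$T^2=\min\Big\{1,\ \sum_{j=j_0}^{j_1}2^{-\vartheta j}(g_j/g_{j_1}-1)^2\Big/\sum_{j=j_0}^{j_1}2^{-\vartheta j}\Big\}.$$

The choice $m=0$ is available when $\nu\ge1$, and $m=d-1$ is available when $s\ge3/2$.

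**Proposition 2.** *There are constants $c,C_0,C_1>0$ and sets $Z=Z(j_0,j_1)\subset B(0,C_0r/2)$ of $O(\Lambda^m)$ points with the following property. Let $x$ lie in a fixed compact subset of the interior of $R$. Suppose $X\cap B(x,C_0r)$ is obtained from $x+Z$ by moving each point at most $r\Lambda^{-C_1}$. Then*

$$\sigma(X)\ge cT-o(1)\qquad(j_0\to\infty),$$

*uniformly in $j_1$, $x$ and $X$. The same holds along a sequence with $g=\langle\lambda\rangle^{-2\delta_n}$ and $\delta_n\to0$.*

**Proof.** If $\Lambda$ is bounded then $T\to0$, so we may assume $\Lambda\to\infty$. Translate the pattern to the origin. Fix an even integer $\ell>s$, and now take $p=\ell+d$ in the norms of Section 3.2.

If $v=\sum_{j\ge j_0}w_j$ and $M^2=\sum\|w_j\|_{(j)}^2$, then

$$\|v\|_*\lesssim M,\qquad\langle g\mu,v\rangle=\sum_jg_j\langle\mu,w_j\rangle+o(\|g\mu\|M). \tag{5.2}$$

The first statement follows from (3.1) and Cauchy–Schwarz. For the second, (3.1), (3.2) and (S) give

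$$\sum_{j\ge j_0}\{g(\lambda)-g_j\}^2b_j(\lambda)^{-2}=o(g(\lambda)^2f_0(\lambda)),$$

uniformly in $\lambda$.

To bound $m_j$ we use local Sobolev embedding. If $\|w\|_{(j)}\le1$, then on each cube $Q$ of level $j$,

$$|\nabla^lw|\lesssim r_j^{\nu-l}t_Q\quad(l\le\ell),\qquad\text{where }\sum_Qt_Q^2\lesssim1. \tag{5.3}$$

Every pattern includes an auxiliary set $rZ_0$. Here $Z_0$ is a fixed set outside $[-3,3]^d$ that is unisolvent for polynomials of degree less than $\ell$. Let $\theta$ be a smooth function equal to one on $[-1,1]$ and supported in $(-2,2)$.

*Construction for (i).* Let $\zeta$ be the $k$th divided difference on $0,\eta/k,\dots,\eta$. Add to it the measure on $rZ_0$ that makes the sum $\mu$ annihilate polynomials of degree less than $\ell$. The added measure has total variation $O(r^{-k})$. Let $Z$ consist of these two sets of points. By (5.3) and Taylor's formula,

$$m_j(\mu)\lesssim\begin{cases}2^{-(\ell-k)(j_0-j)},&j<j_0,\\ 1,&j_0\le j\le j_1,\\ 2^{-k(j-j_1)},&j>j_1.\end{cases}$$

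Hence $\|g\mu\|^2\lesssim\sum_Ig_j^2$, where $I=[j_0,j_1]$. For $j\in I$, put

$$v_j(x)=\theta(2^jx)\prod_{l=0}^{k-1}(x-l\eta/k).$$

These functions coincide on $Z$ and satisfy $\|v_j\|_{(j)}\lesssim1$ and $\langle\mu,v_j\rangle=1$. So $v=\sum_I(g_j-\bar g_I)v_j$ vanishes on $Z$. Divide $\mu$ and $v$ by the upper bounds just obtained for $\|g\mu\|$ and $M$. Then (5.2) gives $\langle g\mu,v\rangle\ge cT-o(1)$.

*Construction for (ii).* Let $E$ be the set of points whose first $m$ coordinates lie in $\eta\mathbb Z\cap[-r,r]$ and whose other coordinates are zero. Thus $|E|\asymp\Lambda^m$. Put

$$\omega_j=2^{-m(j-j_0)}r_j^{2\nu-2},\qquad\Omega=\sum_{j=j_0}^{j_1}\omega_j,\qquad\varepsilon=\frac{\eta}{8\ell}\Big(\frac{\omega_{j_1}}{\Omega}\Big)^{1/2}.$$

The weights $\omega_j$ are proportional to $2^{-\vartheta j}$.

For $y\in E$, let $\xi_y$ be the $\ell$th central difference at $y$ in the direction $\mathbf u_1$, with step $\eta/(2\ell)$, normalized to have mass one at $y$. Define

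$$\xi=|E|^{-1}\sum_{y\in E}\xi_y,\qquad\zeta=|E|^{-1}\sum_{y\in E}(\delta_{y+\varepsilon\mathbf u_d}-\delta_y),\qquad\mu=\xi+\zeta+\zeta'.$$

Here $\zeta'$ is the measure on $rZ_0$ that cancels the moments of $\zeta$ of degree less than $\ell$. Its total variation is $O(\varepsilon/r)$. The masses at $E$ cancel, so the central site of each difference has been displaced by $\varepsilon$. Let $Z$ be the support of $\xi+\zeta$ together with $rZ_0$. Its points are at least $c\eta$ apart.

A cube of level $j\le j_1$ contains $O(2^{m(j_1-j)})$ points of $E$. Also $|E|^{-1}\eta^{2\nu}\asymp\varepsilon^2\Omega$. Hence (5.3) and Cauchy–Schwarz give

$$\begin{aligned}
m_j(\xi)^2&\lesssim\varepsilon^2\Omega\,2^{-(2\ell-2\nu-m)(j_1-j)},&&j\le j_1,\\
m_j(\xi)^2+m_j(\zeta)^2&\lesssim\varepsilon^2\Omega\,2^{-2\nu(j-j_1)},&&j>j_1,\\
m_j(\zeta)^2&\lesssim\varepsilon^2\omega_j,&&j_0\le j\le j_1,\\
m_j(\zeta')^2&\lesssim\varepsilon^2\omega_{j_0}2^{-2\nu(j-j_0)},&&j\ge j_0,\\
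m_j(\zeta+\zeta')^2&\lesssim\varepsilon^2\omega_{j_0}2^{-2(\ell-\nu)(j_0-j)},&&j<j_0 .
\end{aligned}$$

With sums now taken over $[j_0,j_1]$, (3.2) and (3.3) yield

$$\|g\mu\|^2\lesssim\varepsilon^2\sum\omega_j(g_j^2+g_{j_1}^2). \tag{5.4}$$

Next define

$$v_j(x)=x_d\prod_{l\le m}\theta(x_l/r)\prod_{l>m}\theta(x_l/r_j).$$

Let $v_\circ$ be a sum of smooth bumps of height $\varepsilon$, one at each $y\in E$. Each bump is constant on $B(y,\eta/(8\ell))$ and supported in $B(y,\eta/(4\ell))$.

All the $v_j$ and $v_\circ$ equal $\varepsilon$ at the displaced sites and vanish on the rest of $Z$. Their pairings with $\mu$ therefore equal $\varepsilon$. Direct computation gives $\|v_j\|_{(j)}^2\lesssim1/\omega_j$ and $\|v_\circ\|_{(j_1)}^2\lesssim1/\Omega$.

The function

$$v=\sum\omega_j(g_j-g_{j_1})(v_j-v_\circ)$$

vanishes on $Z$. In (5.2), assign the multiples of $v_\circ$ to level $j_1$. With $G=\sum\omega_j(g_j-g_{j_1})^2$, we have $M^2\lesssim G$, and the main term is $\varepsilon G$. The right side of (5.4) is $O(\varepsilon^2(G+\Omega g_{j_1}^2))$. After normalization, we again get $\langle g\mu,v\rangle\ge cT-o(1)$.

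*Perturbation.* In both constructions, the normalized $\mu$ has total variation at most $\Lambda^C/(g_{j_0}r^\nu)$. The normalized $v$ has gradient at most $\Lambda^Cr^{\nu-1}$.

Move the sites, with their masses, by at most $r\Lambda^{-C_1}$. Restore the moment conditions using the moved auxiliary sites, and call the result $\mu'$. With $\beta=\min(\nu,1)/2$, (5.3) gives

$$m_j(\mu'-\mu)\lesssim\frac{\Lambda^{C-\beta C_1}}{g_{j_0}}\times\begin{cases}2^{-(\nu-\beta)(j-j_0)},&j\ge j_0,\\2^{-(\ell-\nu)(j_0-j)},&j<j_0.\end{cases}$$

Thus $\|g(\mu'-\mu)\|\to0$ if $C_1$ is large.

Subtract from $v$ disjoint bumps of radius $c\eta$, so that the result $v'$ vanishes at the moved sites. Then

$$\|v'-v\|_*\lesssim|Z|\,\Lambda^{C-C_1}r^\nu\eta^{-\nu}\to0$$

for large $C_1$. As $v'$ is supported in $B(0,C_0r)$, it belongs to $N_X$. The bounds for $j<j_0$ show that bounded frequencies contribute $o(1)$ to $\|g\mu'\|$. Lemma 3 completes the proof. Every estimate used is uniform for $g=\langle\lambda\rangle^{-2\delta_n}$ with $\delta_n\to0$. □

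### 5.3. Necessity in Theorems 2 and 3

Suppose every dense sequence is efficient. When $j_0$ is large, a pattern can be placed away from any given finite set. The observation at the start of this section therefore gives $T(j_0,j_1)\to0$, uniformly in $j_1$. In case 2 this is (M). In cases 4 and 5, take $m=d-1$. Then $\vartheta>0$, so $T\gtrsim\min(1,|g_{j_0}/g_{j_1}-1|)$, and (C) follows.

When $\vartheta=0$ we argue as follows. Suppose $T(j_0,j_1)\to0$ uniformly for $j_1-j_0\le w(j_0)$, where $w(j)$ is $cj$ or $c\log j$. Let $L=\lfloor w(i)/4\rfloor$ and $i\le j\le i+L$. Apply the hypothesis to $[i-L,i]$ and $[i-L,j]$. The first interval is at least half of the second, so it contains an index $l$ with both $g_l/g_i\to1$ and $g_l/g_j\to1$. Hence $g_j/g_i\to1$. Chaining gives (P) or (L), respectively. In case 3, taking $m=1$ and $w(j)=j$ completes the proof of Theorem 3.

For random sites, take $j_0=\lceil d^{-1}\log_2n\rceil$. This runs through all large integers as $n$ increases. A compact part of the interior of $R$ contains $\asymp n$ disjoint balls of radius $C_0r$. Let $G_i$ be the event that the sample in the $i$th ball is a perturbed pattern as in Proposition 2. We may assume $\Lambda$ is large.

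Put $L=|Z|$, and let $p_{il}$ be the probabilities of the $L$ disjoint target balls of radius $r\Lambda^{-C_1}$. Suppose that $L\log\Lambda\le c\log n$, with $c$ small. Each large ball has probability $O(1/n)$ and $L^2=o(n)$, so the multinomial formula gives

$$P(G_i)\asymp\prod_{l=1}^L(np_{il})\ge e^{-CL\log\Lambda}\ge n^{-1/2},\qquad P(G_i\cap G_{i'})\lesssim P(G_i)P(G_{i'})\quad(i\ne i').$$

By the second moment inequality, some $G_i$ occurs with probability bounded away from zero. The restriction on $L\log\Lambda$ is met when

$$j_1-j_0\le c'j_0\quad(m=0),\qquad\qquad j_1-j_0\le c'\log j_0\quad(m=d-1\ge1). \tag{5.5}$$

Convergence of $a(X_n)$ to zero in probability thus forces $T\to0$ uniformly on these windows. In case 2 this gives (M′). In cases 3 and 4, take $m=d-1$; in case 5, take $m=0$. The two preceding arguments, for $\vartheta>0$ and $\vartheta=0$, give (L) and (P), respectively. Theorem 2 is proved. □

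## 6. Misspecified smoothness

Let the presumed density be $f_0(\lambda)\langle\lambda\rangle^{-2\delta_n}$, where $\delta_n\to0$ is nonrandom. If $f_0\propto\langle\lambda\rangle^{-2s}$, this is the Matérn model with smoothness $\nu+\delta_n$ in place of $\nu$. Put

$$W_n=\begin{cases}1&\text{in case 1},\\ \log\log n&\text{in cases 3 and 4},\\ \log n&\text{in cases 2 and 5}.\end{cases}$$

**Theorem 4.** *For the random sites of Theorem 2, $a(X_n)\to0$ in probability if and only if $\delta_nW_n\to0$. In that event $a(X_n)=O(\delta_n^2W_n^2)$ almost surely.*

*In case 1, $a(X)\lesssim\delta_n^2$ uniformly over all designs, for large $n$. In every other case, if $\delta_n\ne0$, there are designs with fill distance tending to zero and $\liminf a(X_n)>0$.*

**Proof.** The ratio is $O(|\delta_n|)$-flat, and $\operatorname{osc}(W)\lesssim|\delta_n|(W+1)$. The upper bounds follow from (4.12) and parts (a), (b) and (c) of Proposition 1.

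For the lower bounds, $T$ is bounded away from zero whenever $|\delta_n|(j_1-j_0)\asymp1$. If $|\delta_n|W_n$ is bounded below along a subsequence, such a window can be chosen to satisfy (5.5). The corresponding pattern then occurs with probability bounded below, and Proposition 2 applies.

For the last assertion, let $j_0\to\infty$ and $j_1-j_0=\lceil1/|\delta_n|\rceil$. Place the pattern in a ball of radius $C_0r$, and a fine net outside that ball. □
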